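\documentclass[journal]{IEEEtran}
\usepackage{latexsym,amsmath,amsfonts}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ca}{\mathtt{a}}
\newcommand{\cb}{\mathtt{b}}
\newcommand{\cc}{\mathtt{c}}
\newcommand{\cd}{\mathtt{d}}
\newcommand{\cq}{\mathtt{q}}
\newcommand{\hd}[1]{\smallskip\noindent\textbf{#1}}
\begin{document}

\title{Cluster Consensus for Polynomial Curves of Undirected Stochastic Matrices Is $\Pi^0_3$-Complete for 27 or More Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how far the combinatorial characterization of cluster
consensus under arbitrary switching can be extended. An avoiding sets
condition is known to decide cluster consensus for compact sets of
stochastic matrices with inter-cluster common influence, self-loops,
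undirected graphs, and a uniform lower bound on the positive weights.
We remove the lower bound and keep the other hypotheses. For every
clustering with at least 27 clusters, the decision problem then
becomes $\Pi^0_3$-complete, already when the set is one polynomial
curve with rational coefficients. It is thus strictly harder than the
halting problem and than the boundedness of matrix products. This
level is optimal among compact semialgebraic sets. Moreover, one such
curve achieves cluster consensus with no computable bound on the
number of oscillations. Under common influence and self-loops, the
avoiding sets condition itself stays valid for at most two clusters,
and it fails for three or more.
\end{abstract}

\section{Introduction}

Repeated averaging is a basic model for coordination in sensor
networks, vehicle teams and social groups. In discrete time, the vector
$x(t)\in\mathbb{R}^n$ of the agents' states obeys
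\begin{equation}
x(t+1)=P(t+1)x(t),\label{sys}
\end{equation}
where every $P(t)$ is a row-stochastic matrix. Often one knows only a
set $\cP$ that contains all the $P(t)$. For compact $\cP$, Blondel and
Olshevsky \cite{BO} proved that global consensus under all switching
sequences depends only on the graphs of the matrices. Their avoiding
sets condition makes the problem decidable, although it is NP-hard;
see also \cite{CHJ}.

In cluster consensus \cite{HLC}, the agents form $K$ prescribed
clusters, and each cluster must converge to a value of its own. Shang
\cite{Sh} extended the avoiding sets condition to compact sets with
inter-cluster common influence and self-loops. The extension requires
either doubly stochastic matrices, or undirected graphs together with
a uniform lower bound on the positive weights. The same paper raises
the question of the complexity of deciding cluster consensus.

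The lower bound on the weights may look like a technicality. It is
automatic for finite sets, and it is not needed when $K=1$. Undirected
systems with vanishing weights can oscillate \cite[Example 1]{HT}, but
convergence is restored by inequalities between opposite weights, such
as cut-balance \cite{HT,BM}. One might therefore expect an exact
criterion made of a graph condition and some inequalities on the
weights.

We show that no checkable criterion exists when $K\ge27$. We consider
infinite compact sets given by one polynomial curve of matrices with
common influence, self-loops and undirected graphs. Our main result
(Theorem 1) is that deciding cluster consensus for such a curve is
complete for the level $\Pi^0_3$ of the arithmetical hierarchy. The
hard curves all have the same two graphs, and they can be made to
satisfy $p_{ij}\le p_{ji}^{\theta}$ for any fixed $0<\theta<1$. The
matching upper bound holds for all compact semialgebraic sets of
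stochastic matrices.

The closest undecidability results that we know concern the boundedness
of products of rational matrices \cite{BT,BC}, the big-O problem for
weighted automata \cite{CKMP}, and uniform stability of continuous-time
switched systems \cite{SLL}. Each of these problems asks whether one
uniform bound exists, and so lies in $\Sigma^0_2$. Hence none of them
can yield Theorem 1 by a reduction. Averaging dynamics can also
simulate Turing machines when the matrix is chosen as a function of the
state \cite{Ch2}. In our setting the switching is unrestricted and all
products are bounded.

\section{Preliminaries}

This section fixes the notation and recalls some facts from logic. We
write $\one$ for the all-ones vector, $e_i$ for the basis vectors, and
$\mathbb{N}=\{0,1,\ldots\}$. The maximum norm and the induced matrix
norm are denoted by $\|\cdot\|$. Stochastic matrices have norm one, so
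they satisfy
\begin{equation}
\|A_1\cdots A_l-A'_1\cdots A'_l\|\le\sum_{i=1}^l\|A_i-A'_i\|.\label{tel}
\end{equation}
The graph $G(P)$ of $P=(p_{ij})$ has an edge $(i,j)$ when $p_{ij}>0$. A
\textit{clustering} $\cC=\{\cC_1,\ldots,\cC_K\}$ is a partition of
$\{1,\ldots,n\}$ into nonempty sets.

\hd{Definition 1.} A set $\cP$ of stochastic matrices is
\textit{convergent} if every trajectory of (\ref{sys}) with all
$P(t)\in\cP$ converges. It is a \textit{cluster consensus set}
\cite{Sh} if, in addition, every limit is constant on each cluster.

Convergence is the left convergent product property of \cite{DL}.

\hd{Definition 2.} \cite{HLC} A stochastic matrix has
\textit{(inter-cluster) common influence} if, for all $k$ and $l$, the
sum $\sum_{j\in\cC_l}p_{ij}$ is the same for all $i\in\cC_k$.

\hd{Definition 3.} Two agents $i,j$ of the same cluster form an
\textit{avoiding pair} for $\cP$ if there are
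$P(1),P(2),\ldots\in\cP$ such that rows $i$ and $j$ of
$P(1)\cdots P(t)$ have disjoint supports for all $t\ge1$.

\hd{Remark 1.} The two supports range over a finite set, and their
evolution depends only on the graphs. So the existence of an avoiding
pair can be decided from the list of graphs of $\cP$ by a search for a
cycle. This is the avoiding sets condition of \cite{BO,Sh}.

\smallskip
A \textit{semialgebraic} set is always given by a first-order formula
over the reals with rational coefficients. An example is a
\textit{polynomial curve} $\{P_s:0\le s\le1\}$, where the entries of
$P_s$ lie in $\mathbb{Q}[s]$. First-order sentences over the reals are
decidable \cite{Ta}. In particular, the graphs of a semialgebraic set
of matrices can be listed.

A problem is in $\Pi^0_3$ if it has the form
$\forall\exists\forall\,\varphi$, with quantifiers over $\mathbb{N}$
and a decidable predicate $\varphi$. The classes $\Sigma^0_2$ and
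$\Sigma^0_3$ correspond to the prefixes $\exists\forall$ and
$\exists\forall\exists$. Completeness refers to computable many-one
reductions. We use two classical facts \cite[Ch.~IV]{So}. First, it is
$\Pi^0_3$-complete to decide whether the set $W\subseteq\mathbb{N}$ of
inputs on which a given machine halts has an infinite complement.
Second, a $\Pi^0_3$-complete problem is not in $\Sigma^0_3$, and hence
cannot be decided with an oracle for a $\Sigma^0_2$ problem.

The following lifting transfers an example of order $d$ to any
clustering with $K\ge d$. Merge the clusters into $d$ nonempty classes
$U_1,\ldots,U_d$. For a $d\times d$ stochastic matrix $Q=(q_{kl})$, let
\begin{equation}
\widehat Q_{ij}=q_{kl}/|U_l|,\qquad i\in U_k,\ j\in U_l.\label{lift}
\end{equation}

\hd{Lemma 1.} {\itshape Let $\cQ$ be a set of $d\times d$ stochastic
matrices. The matrices in $\widehat\cQ=\{\widehat Q:Q\in\cQ\}$ have
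common influence, and $\widehat\cQ$ has no avoiding pair. It is a
cluster consensus set if and only if $\cQ$ is convergent.}

\hd{Proof.} The rows of $\widehat Q$ coincide within each cluster. This
gives the first two claims, and it makes $x(t)$ constant on each
cluster for $t\ge1$. The map $Q\mapsto\widehat Q$ is linear, injective
and multiplicative. Hence an infinite product converges if and only if
its lift does. $\Box$

\section{Cluster Consensus Analysis}

The hypotheses on a compact set $\cP$ are numbered as in \cite{Sh}.

\hd{Assumption 1.} Every $P\in\cP$ has a positive diagonal.

\hd{Assumption 2.} Every $G(P)$, $P\in\cP$, is undirected.

\hd{Assumption 3.} The positive entries of the matrices in $\cP$ are
bounded below by some $\delta>0$.

\hd{Assumption 4.} Every $P\in\cP$ is doubly stochastic.

\hd{Remark 2.} We use the following results from \cite[Lemmas 1 and 2,
Remark 4]{Sh}. Let $\cP$ be compact with common influence, and let
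$\tau_\cC(P)$ be half the largest $\ell_1$-distance between two rows of
$P$ in the same cluster.
\begin{itemize}
\item[(a)] If $\cP$ is a cluster consensus set, it has no avoiding pair.
\item[(b)] The converse holds under Assumptions 1, 2 and 3, and also
under Assumptions 1 and 4.
\item[(c)] The coefficient $\tau_\cC$ is submultiplicative on products
from $\cP$. If there is no avoiding pair, its supremum over products of
length $t$ tends to zero as $t\to\infty$.
\end{itemize}

\subsection{Equivalence Lemma}

Let $\cS(\cP)$ be the closure of the set of nonempty finite products
from $\cP$. It is a compact semigroup of stochastic matrices. A
trajectory \textit{makes $N$ jumps of size $\rho$} if there are times
$t_0<\cdots<t_N$ with $\|x(t_i)-x(t_{i-1})\|\ge\rho$ for
$1\le i\le N$. Let $N_\cP(\rho)$ be the supremum of such $N$ over all
trajectories with $x(0)\in[0,1]^n$. The next lemma is an elementary
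compactness statement; see \cite{DL,VEB} for related criteria.

\hd{Lemma 2.} {\itshape For a compact set $\cP$ of stochastic matrices,
the following three statements are equivalent.
\begin{itemize}
\item[(1)] $\cP$ is convergent.
\item[(2)] There are no $A,B\in\cS(\cP)$ and $x\in\mathbb{R}^n$ with
$BAx=x\ne Ax$.
\item[(3)] $N_\cP(\rho)<\infty$ for all $\rho>0$.
\end{itemize}
Moreover, $\cP$ is a cluster consensus set if and only if it is
convergent and every vector fixed by some $P\in\cP$ is constant on each
cluster.}

\hd{Proof.} (1) $\Rightarrow$ (2): Suppose that $BAx=x$, $\|x\|=1$ and
$\rho=\|Ax-x\|>0$. Choose finite products $A_i,B_i$ from $\cP$ with
$\sum_{i\ge1}(\|A_i-A\|+\|B_i-B\|)\le\rho/3$, and apply
$A_1,B_1,A_2,B_2,\ldots$ to $x$ in turn. By (\ref{tel}), the state is
alternately within $\rho/3$ of $Ax$ and of $x$, so it does not
converge.

(2) $\Rightarrow$ (3): Suppose that $N_\cP(\rho)=\infty$, and let
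$0<\eta<\rho$. If a trajectory in $[0,1]^n$ makes enough jumps, then
$\|x(t_j)-x(t_i)\|\le\eta$ for some $i<j$, and necessarily $j\ge i+2$.
Let $x=x(t_i)$. Let $A$ be the product applied from $t_i$ to $t_{i+1}$,
and $B$ the product applied from $t_{i+1}$ to $t_j$. Then
$\|Ax-x\|\ge\rho$ and $\|BAx-x\|\le\eta$. A limit point of $(A,B,x)$ as
$\eta\to0$ violates (2).

(3) $\Rightarrow$ (1): Every trajectory in $[0,1]^n$ is a Cauchy
sequence. The other trajectories converge by linearity.

For the last statement, a fixed vector of $P\in\cP$ is the limit of a
constant trajectory. Conversely, the limit of a trajectory is fixed by
every accumulation point of the sequence $P(t)$, and such a point
exists in $\cP$. $\Box$

\subsection{Counter Programs with Errors}

We first encode a $\Pi^0_3$-complete problem in an inequality between
three functions of words. Consider matrices
$M_i=\mathrm{diag}(f_i,g_i,H_i)$ indexed by a finite alphabet, where
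$f_i,g_i$ are scalars and $H_i$ is $10\times10$. For a word
$w=i_1\cdots i_l$, put $M_w=M_{i_1}\cdots M_{i_l}$. Let $f(w)$, $g(w)$
and $h(w)$ be the sums of the entries in the three diagonal blocks of
$M_w$.

\hd{Lemma 3.} {\itshape From a machine with halting set
$W\subseteq\mathbb{N}$, one can compute nonnegative rational matrices
$M_i$ of this form with the following properties.
\begin{itemize}
\item[(a)] Some nonempty word $w$ has $f(w)=g(w)=0<h(w)$.
\item[(b)] If $\mathbb{N}\setminus W$ is infinite, then for every
$\varepsilon>0$ there is $C>0$ such that all words satisfy
\begin{equation}
f(w)\le\varepsilon h(w)+Cg(w).\label{dom}
\end{equation}
\item[(c)] If $\mathbb{N}\setminus W$ is finite, then there are a number
$h^*$ and nonempty words $w_1,w_2,\ldots$ with $f(w_l)=1$, $h(w_l)=h^*$
and $g(w_l)\to0$.
\end{itemize}}

The proof checks counters by exponential weights. This idea goes back
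to the probabilistic automata of Freivalds \cite{Fr} and of Condon and
Lipton \cite{CL}. Here the simulation must also withstand any bounded
amount of error.

\hd{Proof.} \textit{The program.} We use four counters
$\ca,\cb,\cc,\cd$ with values in $\mathbb{Z}$. A program is a finite
directed graph. Its vertices are integers, called locations, and its
edges are called instructions. An instruction either adds a fixed
integer vector (possibly zero) to the counters, as in $[\ca-1,\cb+1]$,
or tests one counter, as in $\ca?$. A run is \textit{exact} if it
follows the edges of the graph and every tested counter is zero when
it is tested. A star denotes a cycle, based at a location of its own,
that may be traversed any number of times, including none.

For $p,p'\ge1$ and $r\ge0$, let $\mathrm{MAP}(p,r,p')$ be
$$
[\ca-r]\,[\ca-p,\cb+1]^*\,\ca?\,[\ca+p',\cb-1]^*\,\cb?\,[\ca+r].
$$
Started with $\cb=0$, it can be completed exactly if and only if
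$\ca=pj+r$ for some $j\in\mathbb{N}$. It then ends with $\ca=p'j+r$ and
$\cb=0$. So, for $\ca\ge1$, $\mathrm{MAP}(1,0,p)$ multiplies $\ca$ by
$p$, and $\mathrm{MAP}(p,0,1)$ divides $\ca$ by $p$ when possible. A
choice among $\mathrm{MAP}(p,r,p)$, $0<r<p$, confirms that $p$ does not
divide $\ca$.

We may take the given machine to be a register machine. Following
Minsky \cite{Mi}, store its registers as the exponents of
$2,3,5,\ldots$ in $\ca$. The three operations above then simulate its
increments, decrements and zero branches. This gives a subprogram
$\mathrm{ACCEPT}$ that uses only $\ca$ and $\cb$. Started with
$(\ca,\cb)=(2^k,0)$, it can be completed exactly if and only if
$k\in W$, and it ends with $\ca\ge1$ and $\cb=0$.

The main part of our program is the following \textit{round}, which
leads from location $0$ back to location $0$:
\begin{align*}
&\ca?\ \cb?\ \cd?\ [\ca+1]\
\big([\cc-1,\cd+1]\ \mathrm{MAP}(1,0,2)\big)^*\ \cc?\\
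&[\cc+1,\cd-1]^*\ \cd?\ \mathrm{ACCEPT}\ [\ca-1]^*\ [\cc+1].
\end{align*}
Its last instruction is called the \textit{tick}. It is the only
instruction that enters location $0$. We also add an instruction that
leaves the counters unchanged and goes from $0$ to a terminal location.
The only instruction leaving that location is a loop $[\cc-1]$.

Put $k=\cc+\cd$. A complete exact round must start with
$\ca=\cb=\cd=0$ and $k\ge0$, and it enters $\mathrm{ACCEPT}$ with
$\ca=2^k$. It therefore requires $k\in W$, and it increases $k$ by one.
Conversely, for $k\in W$ there is an exact round that takes the
counters from $(0,0,k,0)$ to $(0,0,k+1,0)$.

\textit{Errors.} We now execute an arbitrary word of instructions. A
fifth variable $\cq$ holds the current location, and all five variables
start at zero. An instruction from location $p$ to location $p'$
charges the error $|\cq-p|$ to $\cq$ and sets $\cq=p'$. An addition is
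then carried out. A test charges the tested counter an error equal to
its absolute value, and resets it to zero. Let $\mathrm{err}(w)$ be the
total error of the word $w$.

We claim that, if $\mathbb{N}\setminus W$ is infinite and
$e\in\mathbb{N}$, the words with $\mathrm{err}(w)\le e$ contain a
bounded number of ticks. Let $\nu(y)$ be the least element of
$\mathbb{N}\setminus W$ that is at least $y$. The value of $k$ can
increase only at a tick, by one, or at a test, by at most the error
charged. So $k$ never exceeds $e$ plus the number of ticks so far.

Errors are integers, so at most $e$ instructions incur one. These cut
$w$ into at most $e+1$ exact pieces. Consider a piece that is preceded
by $t$ ticks and contains $u+1\ge2$ ticks. Let $k_1\le e+t+1$ be the
value of $k$ after its first tick. No tick follows a visit to the
terminal location within an exact piece, so each of the other $u$ ticks
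ends a complete exact round. Hence $k_1,\ldots,k_1+u-1\in W$, which
gives $u\le\nu(k_1)\le\nu(e+t+1)$. Thus any piece, together with the
instruction after it, raises the tick count from $t$ to at most
$t+\nu(e+t+1)+2$. Iterating this increasing function $e+1$ times from
$t=0$ proves the claim.

\textit{The matrices.} The alphabet consists of the instructions and
one extra letter. The extra letter has $f_i=g_i=0$ and $H_i=I$, which
gives (a). For an instruction $i$, put $f_i=1$. Put $g_i=1/2$ for the
tick and $g_i=1$ for the other instructions. Let $H_i$ be block
diagonal, with one $2\times2$ block for each of the five variables.
Write
$$
D=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\qquad
Z=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
The block of a counter is $Z$ if the counter is tested. Otherwise it is
$D^r$, where $r$ is the amount added to the counter. The block of $\cq$
is $D^{-p}ZD^{p'}$ for an instruction from $p$ to $p'$.

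Let $\chi(y)=(2^y+2^{-y})/2$. Then $\one^TD^yZ=\chi(y)\one^T$. By
induction on the word, a variable with final value $y$ and errors
$y_1,\ldots,y_j$ contributes exactly
\begin{equation}
2\chi(y)\chi(y_1)\cdots\chi(y_j)\label{contr}
\end{equation}
to $h(w)$. Since $\chi(y+1)\ge\chi(1)\chi(y)$ for $y\ge0$, we have
$\chi(y)\ge(5/4)^{|y|}$ for all integers $y$. Some variable carries at
least a fifth of the total error, so
$h(w)\ge(5/4)^{\mathrm{err}(w)/5}$.

To prove (b), choose $e$ with $\varepsilon(5/4)^{e/5}\ge1$. A word that
contains the extra letter has $f(w)=0$. Any other word has $f(w)=1$. If
its error exceeds $e$, then $\varepsilon h(w)\ge1$. If not, the claim
bounds $g(w)$ below by a positive constant $1/C$.

To prove (c), suppose that $W$ contains all $k\ge k_0$. Let $w_l$ begin
with $k_0$ copies of the tick. These incur errors, and they lead to
location $0$ with counters $(0,0,k_0,0)$. Continue with $l$ exact
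rounds that lead to $(0,0,k_0+l,0)$. Then move to the terminal location
and decrease $\cc$ to zero. The nonzero errors and the final values do
not depend on $l$. By (\ref{contr}), neither does $h(w_l)$. Finally,
$f(w_l)=1$ and $g(w_l)=2^{-k_0-l}$. $\Box$

\subsection{A Curve of Undirected Matrices}

The functions $f,g,h$ will act as interaction rates between three
groups of agents, through the matrix
\begin{equation}
\Delta(f,g,h)=\begin{pmatrix}-g&0&g\\ f&-f-h&h\\0&0&0\end{pmatrix}.\label{Delta}
\end{equation}
We write $\Delta(w)=\Delta(f(w),g(w),h(w))$. The middle group is pulled
to the first group at rate $f$ and to the third group at rate $h$,
while the gap between the outer groups closes at rate $g$. Inequality
(\ref{dom}) will rule out lasting oscillations of amplitude greater
than $\varepsilon$.

Number the letters of Lemma 3 as $1,\ldots,m-1$. We use the doubling
construction of \cite[Definition 3.1]{SLL}, written in terms of the
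$24\times24$ idempotent matrices
$$
E_i=\begin{pmatrix}0&M_i\\0&I\end{pmatrix}\quad(i<m),\qquad
E_m=\begin{pmatrix}I&0\\I&0\end{pmatrix}.
$$
Their coordinates are called \textit{inner agents}. Each inner agent
lies in the first or the second layer of twelve. It has type $f$, $g$
or $h$ according to its block in the $M_i$. The $E_i$ link only agents
of equal type.

Add three \textit{hubs}, and divide the 27 agents into three groups.
Group 1 consists of hub 1 and the agents of type $g$. Group 2 consists
of hub 2 and the agents of types $f$ and $h$. Group 3 is hub 3 alone.
Fix a rational $\lambda>0$ with $\lambda\|E_i\|\le1/2$ for all $i$, and
define the following stochastic matrices.
\begin{itemize}
\item $B_i$ is $27\times27$, for $1\le i\le m$. Its inner block is
$\lambda E_i$. Every inner agent gives its remaining weight to the hub
of its group, and every hub gives weight one to itself.
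\item $L$ is $27\times3$. The row of an agent in group $k$ is $e_k^T$.
\item $L'$ agrees with $L$ outside the second layer. In the second
layer, its row is $e_1^T$ for type $f$, and $e_3^T$ for types $g$ and
$h$.
\item $R$ is $3\times27$. Its $k$th row gives weight $1/11$ to each
first-layer agent of group $k$, and any remaining weight to hub $k$.
\end{itemize}
Then $B_iL=L$ and $RL=RL'=I$. For $0\le s\le1$, put
$$
L_s=(1-s)L+sL',\qquad F_s=L_sR.
$$
The matrix $F_s$ is stochastic, and it is idempotent because $RL_s=I$.

Let $X$ be a possibly empty product of matrices $B_i$ and
$e^{T(B_i-I)}$ with $T>0$. It is stochastic and $XL=L$. Hence
\begin{equation}
RXL_s=I+s\Gamma(X),\qquad \Gamma(X):=RX(L'-L),\label{Gamma}
\end{equation}
and $I+s\Gamma(X)$ is stochastic. The matrix $X$ leaves the hub values
unchanged, and the hub rows of $L'-L$ vanish. Therefore
$\Gamma(X)=\gamma(Y)$, where $Y$ is the inner block of $X$ and
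$$
\gamma(Y):=R_{\mathrm{in}}\,Y\,(L'-L)_{\mathrm{in}}.
$$
Here the subscript denotes restriction to the inner agents.

If $Y$ is a product of the $E_i$, then by induction $(\one^T,0)Y$ equals
$(\one^TM_w,0)$ or $(0,\one^TM_w)$ for some word $w$. The only nonzero
rows of $L'-L$ are in the second layer. They are $(e_1-e_2)^T$,
$(e_3-e_1)^T$ and $(e_3-e_2)^T$ for the types $f$, $g$ and $h$. Since
$Y$ preserves types, the two cases give
\begin{equation}
\gamma(Y)=0\quad\text{and}\quad\gamma(Y)=\tfrac1{11}\Delta(w),\label{two}
\end{equation}
respectively. Every nonempty word $w=i_1\cdots i_l$ arises in the
second case, from $Y=E_{i_1}E_mE_{i_2}E_m\cdots E_{i_l}$.

We now join these matrices into one curve. Define the polynomials
$$
\omega(s)=\prod_{j=0}^m\Big(s-\frac jm\Big)^2,\qquad
\omega_j(s)=\frac{\omega(s)}{(s-j/m)^2},
$$
which map $[0,1]$ into $[0,1]$. Let $\sigma=\kappa\omega^r$, where
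$r\ge1$ is an integer and $0<\kappa\le1/(2m+4)$ is rational. With
$J=\one\one^T/27$, put
\begin{align}
Q_s=I+\sigma(s)\Big(&\omega(s)(J-I)+\omega_0(s)(F_s-I)\nonumber\\
&+\sum_{j=1}^m\omega_j(s)(B_j-I)\Big),\label{curve}
\end{align}
and let $\cQ=\{Q_s:0\le s\le1\}$. Each $Q_s$ is a convex combination of
$I,J,F_s,B_1,\ldots,B_m$ in which $I$ has weight at least $1/2$. It
equals $I$ at the points $s=j/m$, and all its entries are positive for
every other $s$.

\hd{Lemma 4.} {\itshape If $\mathbb{N}\setminus W$ is infinite, then
$\cQ$ is convergent.}

\hd{Proof.} \textit{Step 1: three groups.} Suppose that
$y_{k+1}=(I+\Delta_k)y_k$ in $\mathbb{R}^3$, where $I+\Delta_k$ is
stochastic and $\Delta_k=\Delta(\bar f_k,\bar g_k,\bar h_k)$ is a
nonnegative multiple of some $\Delta(w)$. We show that $y_k$ converges.

The vector $\one$ is fixed, so it suffices to treat the initial vectors
$e_1$ and $e_2$. Then $y_k=(u_k,v_k,0)^T$ with $u_k,v_k\in[0,1]$. The
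sequence $u_{k+1}=(1-\bar g_k)u_k$ is nonincreasing. Fix
$\varepsilon>0$ and take $C$ from (\ref{dom}). That inequality is
homogeneous, so
\begin{align*}
v_{k+1}&=v_k+\bar f_k(u_k-v_k)-\bar h_kv_k\\
&\le v_k+(\varepsilon\bar h_k+C\bar g_k)u_k-\bar h_kv_k\\
&\le(1-\bar h_k)v_k+\bar h_k\varepsilon+C(u_k-u_{k+1}).
\end{align*}
As $0\le\bar h_k\le1$, the sequence $\max\{v_k,\varepsilon\}+Cu_k$ is
nonincreasing. Thus $\max\{v_k,\varepsilon\}$ converges, and
$\limsup v_k-\liminf v_k\le\varepsilon$. Since $\varepsilon$ is
arbitrary, $v_k$ converges.

\textit{Step 2: unmixed factors.} Consider a trajectory driven by
factors of the forms $I$, $J$, $B_i$ and $F_s$. If infinitely many
factors $F_s$ occur, assume that their parameters tend to zero. We show
that the trajectory converges.

If $J$ occurs, the state is constant from then on, so assume that it
does not. Suppose first that finitely many factors $F_s$ occur. After
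the last one, the vector $y\in\mathbb{R}^3$ of hub values is constant.
The vector $x(t)-Ly$ vanishes on the hubs, so each further factor $B_i$
at least halves its norm. Hence $x(t)$ tends to $Ly$ or is eventually
constant.

Otherwise, let $F_{s_k}$ be the $k$th factor of this form, and let $y_k$
be $R$ times the state just before it. From this factor until the next
such factor, the state has the form
$$
XL_{s_k}y_k=Ly_k+s_kX(L'-L)y_k,
$$
where $X$ is a product of the $B_i$. It is thus within $2s_k\|x(0)\|$
of $Ly_k$. By (\ref{Gamma}), $y_{k+1}=(I+s_k\Gamma(X_k))y_k$ for some
product $X_k$ of the $B_i$. By (\ref{two}) and Step 1, $y_k$ converges.
Since $s_k\to0$, the trajectory converges as well.

\textit{Step 3: mixtures.} Let $s(1),s(2),\ldots\in[0,1]$ be arbitrary.
Independently for each $t$, draw one term $X(t)$ of the convex
combination (\ref{curve}) for $Q_{s(t)}$, with probability equal to its
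weight. Then
\begin{equation}
Q_{s(t)}\cdots Q_{s(1)}=\mathbb{E}\,[X(t)\cdots X(1)].\label{mean}
\end{equation}
Let $\Omega=\sum_t\sigma(s(t))\omega(s(t))$. If $\Omega=\infty$, then
almost surely $J$ is drawn at some time. Suppose that $\Omega<\infty$.
Since $s^2\omega_0(s)=\omega(s)$,
$$
\mathbb{E}\sum_{t:\ F_{s(t)}\text{ is drawn}}s(t)^2=\Omega<\infty.
$$
So the assumption of Step 2 holds almost surely. In both cases
$X(t)\cdots X(1)$ converges almost surely. These products are
stochastic, so (\ref{mean}) converges by bounded convergence. $\Box$

\hd{Lemma 5.} {\itshape If $\mathbb{N}\setminus W$ is finite, then $\cQ$
is not convergent.}

\hd{Proof.} Write $\cS=\cS(\cQ)$. Fix $0\le j\le m$, let $s\to j/m$
with $s\ne j/m$, and put $\mu=\sigma(s)\omega_j(s)$. Then $\mu>0$ and
$\mu\to0$. We have $\omega_j(j/m)>0$, while $\omega$ and the other
$\omega_i$ vanish to second order at $j/m$. Hence
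\begin{align}
Q_s&=I+\mu(B_j-I)+O(\mu(s-j/m)^2)&&(j\ge1),\label{nearj}\\
Q_s&=I+\mu(F_s-I)+O(\mu s^2)&&(j=0).\label{near0}
\end{align}
In both lines the main term is stochastic.

For $j\ge1$ and $T>0$, (\ref{tel}) and (\ref{nearj}) show that
$Q_s^{\lceil T/\mu\rceil}\to e^{T(B_j-I)}$. So this exponential lies in
$\cS$. Because $E_j$ is idempotent, its inner block is
\begin{equation}
e^{(\lambda-1)T}\big(E_j+e^{-\lambda T}(I-E_j)\big).\label{inner}
\end{equation}

For $j=0$, let $l=\lceil2\mu^{-1}\ln(1/s)\rceil$ and
$\widetilde F_s=Q_s^{\,l}\in\cS$. Because $F_s$ is idempotent,
$$
(I+\mu(F_s-I))^l=F_s+(1-\mu)^l(I-F_s),
$$
and $(1-\mu)^l\le s^2$. By (\ref{tel}) and (\ref{near0}),
\begin{equation}
\|\widetilde F_s-F_s\|=O(s^2\ln(1/s))=o(s).\label{approx}
\end{equation}

Let $\mathcal{G}$ be the set of $3\times3$ matrices $\Gamma$ such that
$Le^{\xi\Gamma}R\in\cS$ for all $\xi>0$. It is closed, and it is
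invariant under multiplication by positive numbers. Fix a product $X$
of matrices $e^{T(B_j-I)}$ and a number $\xi>0$, and let
$p=\lceil\xi/s\rceil$. As $s\to0$, (\ref{tel}), (\ref{approx}) and
(\ref{Gamma}) give
\begin{align*}
(\widetilde F_sX)^p\widetilde F_s&=(L_sRX)^pL_sR+o(1)\\
&=L_s(I+s\Gamma(X))^pR+o(1)\ \to\ Le^{\xi\Gamma(X)}R.
\end{align*}
Thus $\Gamma(X)\in\mathcal{G}$. Now divide out the scalar factors in
(\ref{inner}) and let $T\to\infty$. Since $\gamma$ is linear, we obtain
$\gamma(Y)\in\mathcal{G}$ for every nonempty product $Y$ of the $E_j$.
By (\ref{two}), $\Delta(w)\in\mathcal{G}$ for every nonempty word $w$.

By Lemma 3(a) and (c), $\mathcal{G}$ contains $\Delta(0,0,1)$ and
$\Delta(1,0,h^*)$. Letting $\xi\to\infty$, we find that $\cS$ contains
$$
A=L\begin{pmatrix}1&0&0\\ \alpha&0&1-\alpha\\0&0&1\end{pmatrix}R,\quad
B=L\begin{pmatrix}1&0&0\\0&0&1\\0&0&1\end{pmatrix}R,
$$
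where $\alpha=1/(1+h^*)>0$. For $x=Le_1$ we have
$Ax=x+\alpha Le_2\ne x$ and $BAx=x$. By Lemma 2, $\cQ$ is not
convergent. $\Box$

\subsection{The Exact Degree of Undecidability}

We can now state the main result.

\hd{Theorem 1.} {\itshape Deciding whether a compact semialgebraic set
of stochastic matrices is a cluster consensus set for a given
clustering is in $\Pi^0_3$.

For every fixed clustering with $K\ge27$ and every fixed $0<\theta<1$,
the problem is $\Pi^0_3$-complete. Hardness holds already for
polynomial curves $\cP$ with all of the following properties:
\begin{itemize}
\item[(i)] the matrices have common influence, and Assumptions 1 and 2
hold;
\item[(ii)] $\cP$ has exactly two graphs, which depend only on the
clustering;
\item[(iii)] $\cP$ has no avoiding pair, and each of its finite subsets
is a cluster consensus set;
\item[(iv)] $p_{ij}\le p_{ji}^{\theta}$ for all $i,j$ and all
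$P\in\cP$.
\end{itemize}}

\hd{Remark 3.} By (i), Assumption 3 is the only hypothesis missing from
the first case of Remark 2(b). With it, the problem is decidable for
compact semialgebraic sets, and a cycle of avoiding sets certifies
every failure. Without it, for $K\ge27$, neither success nor failure is
recursively enumerable. So neither has a complete system of finite,
mechanically checkable certificates. The problem stays undecidable with
an oracle for halting, or for any of the $\Sigma^0_2$ problems
mentioned in the introduction.

\hd{Remark 4.} The range of $\theta$ is optimal. If
$p_{ij}\le Cp_{ji}$ with one constant $C$, the matrices are uniformly
cut-balanced. For compact sets with common influence and Assumption 1,
the avoiding sets condition is then exact again
\cite[Remark 5]{Sh}, \cite{BM}.

\smallskip
Before proving the theorem, we give one consequence. We also find the
number of clusters at which the avoiding sets condition first fails.

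Under Assumptions 1--3, all trajectories in $[0,1]^n$ have uniformly
bounded length, by Chazelle's bound on the total $1$-energy \cite{Ch1}.
Hence $N_\cP(\rho)=O(1/\rho)$. No computable estimate survives the
removal of Assumption 3, even for a single set that does achieve
cluster consensus.

\hd{Corollary 1.} {\itshape For every clustering with $K\ge27$ and
every $0<\theta<1$, some polynomial curve $\cP$ with properties
(i)--(iv) is a cluster consensus set for which the finite-valued
function $k\mapsto N_\cP(1/k)$ has no computable upper bound.}

\hd{Proof.} Consider the curves produced by the reduction in Theorem 1.
They are lifts, so they are cluster consensus sets exactly when they
are convergent. Such a curve has a computable bound if and only if
there is a program $\phi$ with the following property. For all $k\ge1$
and $T$, there is $t$ such that $\phi$ halts on $k$ within $t$ steps,
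and no trajectory of length $T$ in $[0,1]^n$ makes more than $\phi(k)$
jumps of size $1/k$. The last condition is decidable \cite{Ta}. So the
curves with a computable bound define a $\Sigma^0_3$ set of machines.
By Lemma 2, this set is contained in the set of machines whose curves
are cluster consensus sets. The latter set is $\Pi^0_3$-complete, so
the inclusion is strict. $\Box$

\hd{Example 1.} Under common influence and Assumptions 1 and 2 alone,
the avoiding sets condition fails for every clustering with $K\ge3$.
The following is a compact, discrete-time version of
\cite[Example 1]{HT}. For $0\le s\le1$ and $\psi=s(1-s)$, consider
$$
\begin{pmatrix}1-\psi^2&\psi^2&0\\ \psi s&1-\psi&\psi(1-s)\\
0&\psi^2&1-\psi^2\end{pmatrix}.
$$
For small $\psi>0$, apply this matrix $\lceil\psi^{-3/2}\rceil$ times.
The outer agents move by $O(\psi^{1/2})$, and the middle agent ends at
$sx_1+(1-s)x_3+o(1)$. Letting $s\to1$ and $s\to0$ gives matrices $A$ and
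$B$ in the closed semigroup that replace $x_2$ by $x_1$ and by $x_3$,
respectively, and keep $x_1$ and $x_3$. Since $BAe_1=e_1\ne Ae_1$, the
curve is not convergent. Its lift satisfies Assumptions 1 and 2. By
Lemma 1, the lift has common influence and no avoiding pair, but it is
not a cluster consensus set.

\hd{Proposition 1.} {\itshape Let $K\le2$, and let $\cP$ be a compact
set with common influence that satisfies Assumption 1. Then $\cP$ is a
cluster consensus set if and only if it has no avoiding pair.}

\hd{Proof.} Necessity is Remark 2(a), and the case $K=1$ is
\cite[Lemma 2.8]{BO}. Let $K=2$ and suppose that there is no avoiding
pair. Fix a trajectory, and let $\eta_t$ be the largest difference
between two states in one cluster at time $t$. By Remark 2(c), $\eta_t$
decays geometrically.

Choose one agent in each cluster. Let $y_1,y_2$ be their states and let
$z=y_2-y_1$. Let $\alpha_t,\beta_t$ be the total weights that they give
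to the other cluster in $P(t+1)$. Then
\begin{align*}
y_1(t+1)&=y_1(t)+\alpha_tz(t)+O(\eta_t),\\
y_2(t+1)&=y_2(t)-\beta_tz(t)+O(\eta_t).
\end{align*}
By compactness, all diagonal entries are at least some $c\in(0,1]$.
Thus $\alpha_t,\beta_t\le1-c$, which implies
$|1-\alpha_t-\beta_t|\le1-c(\alpha_t+\beta_t)$. It follows that
$$
c(\alpha_t+\beta_t)|z(t)|\le|z(t)|-|z(t+1)|+O(\eta_t).
$$
Summing over $t$ shows that $y_1$ and $y_2$ have absolutely summable
increments. They converge, and $\eta_t\to0$. $\Box$

\hd{Proof of Theorem 1.} \textit{Upper bound.} We use Lemma 2. Its
condition on fixed vectors is a first-order sentence over the reals, so
it is decidable. Its statement (3) says that for every $k\ge1$ there is
$N$ such that, for every $T$, no trajectory of length $T$ in $[0,1]^n$
makes $N$ jumps of size $1/k$. For given $k$, $N$ and $T$, this is again
a first-order sentence over the reals. So the problem is in $\Pi^0_3$.

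\textit{Lower bound.} Fix an integer $r\ge1$ with $\theta\le r/(r+1)$,
and fix a merging of the clusters into classes $U_1,\ldots,U_{27}$.
Given a machine with halting set $W$, compute the matrices of Lemma 3
and the curve (\ref{curve}) with
$$
\kappa=\big(27n(m+2)\big)^{-(r+1)}.
$$
Let $\cP=\widehat\cQ$ be its lift (\ref{lift}), which is again a
polynomial curve. By Lemmas 1, 4 and 5, $\cP$ is a cluster consensus set
if and only if $\mathbb{N}\setminus W$ is infinite. This proves
$\Pi^0_3$-hardness.

It remains to check (i)--(iv). At the points $s=j/m$, the graph of
$\widehat Q_s$ is the disjoint union of the complete graphs on
$U_1,\ldots,U_{27}$. For all other $s$ it is the complete graph. Both
graphs contain all self-loops. Together with Lemma 1, this gives (i),
(ii) and the absence of avoiding pairs. A finite subset of $\cP$ also
satisfies Assumption 3, so it is a cluster consensus set by Remark 2(b).
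This gives (iii).

For (iv), let $P=\widehat Q_s$. If $i$ and $j$ lie in the same class,
then $p_{ij}=p_{ji}\le p_{ji}^\theta$. Otherwise, (\ref{curve}) and
(\ref{lift}) give
$$
p_{ij}\le(m+2)\kappa\,\omega(s)^r,\qquad
p_{ji}\ge\frac{\kappa\,\omega(s)^{r+1}}{27n}.
$$
By the choice of $r$ and $\kappa$,
$$
p_{ji}^\theta\ge p_{ji}^{\,r/(r+1)}\ge
\frac{\kappa^{r/(r+1)}\omega(s)^r}{27n}=(m+2)\kappa\,\omega(s)^r\ge p_{ij}.
$$
This proves (iv). $\Box$

\section{Conclusions}

For compact semialgebraic sets with common influence, self-loops and
undirected graphs, a uniform lower bound on the positive weights makes
cluster consensus a decidable property of the graphs. We have shown
that, without this bound, the graphs still decide the question for at
most two clusters. The avoiding sets condition fails from three
clusters on, and the problem is $\Pi^0_3$-complete from 27 clusters on.
The same proof shows that the left convergent product property is
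$\Pi^0_3$-complete for polynomial curves of $27\times27$ stochastic
matrices.

Our hard instances are infinite sets, and the degree of the curve is
part of the input. We have not tried to minimize the number 27, and we
leave open whether the problem is decidable for $3\le K\le26$. It would
also be of interest to find the least degree of a curve for which the
problem is undecidable.

\end{document}
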